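# Cryptographic Limits of Physics-Informed Learning for Euler–Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed estimators are expected to learn a mechanical system from less motion than black-box estimators. This paper shows that, in the worst case, polynomial-time algorithms cannot improve the black-box exponent. The result assumes that pseudorandom functions of logarithmic depth exist, as they do if factoring Blum integers is hard. Fix $n\ge2$ degrees of freedom, a smoothness order $s\ge2$, and a small $\delta>0$. For each small $\varepsilon$, a family of rigid mechanisms with ideal gear transmissions is constructed. Its members satisfy the skew-symmetry property and are known except for at most $\varepsilon^{-\delta}$ binary joint offsets. With unlimited computation, their inertia and Coriolis terms can be learned to root mean square accuracies $\varepsilon$ and $\varepsilon^{1-1/s}$ from a trajectory of length $\varepsilon^{-\delta}$. Under worst-case torque disturbances bounded by any fixed power of $\varepsilon$, every polynomial-time learner needs length $\varepsilon^{-(n-1)/s+\delta}$ to reach either accuracy, whatever its architecture, update law, and excitation. Grid interpolation needs only $O(\varepsilon^{-(n-1)/s})$, so the exponent is sharp. Under the same assumption, torque prediction along a prescribed trajectory is shown to be hard for some long geared arms with one motor per joint, even without disturbances.

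## 1 Introduction

Black-box estimators can approximate any smooth mechanical system, but they must observe it throughout its workspace. Physics-informed estimators aim to reduce this cost by searching only among physically plausible models [1]. Examples include networks and kernels built on the Euler–Lagrange equation [2, 3], and rigid-body models whose kinematic and inertial parameters are trained together [4]. In some linear settings the benefit is proved. Known kinematics make the dynamics linear in finitely many parameters [5], and linear differential constraints can improve regression rates [6].

Lyapunov-based update laws bring this idea to real-time learning. Hart, Makumi, Kamalapurkar, and Dixon [7] penalize violations of the skew-symmetry relation between the inertia and Coriolis estimates. Their analysis concerns the tracking error and a skew-symmetric prediction error, while better estimates of the individual matrices are observed in simulation. The laws in [8] bring the weights of a deep network near their ideal values under an excitation condition on its Jacobian. These results raise a basic question. Given enough physics and full freedom to excite the plant, can some implementable update law be guaranteed to learn the individual matrices from much less motion than a black-box method?

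Cryptographic obstacles to learning are known for Boolean formulas [9, 10] and ReLU networks [11, 12], and limits on computation can increase the amount of data required [13]. Linkages are also known to realize polynomial maps [14]. These results do not settle the question for rigid-body dynamics. Every moving body contributes to the inertia matrix, so a mechanism that performs a computation ordinarily exposes its intermediate values in the torque. In addition, the dynamics are analytic, and the learner chooses the trajectory in closed loop.

This paper answers the question negatively, in the worst case and under a standard cryptographic assumption. The learner is given the complete rigid-body model except for a short list of binary joint offsets, and must tolerate an arbitrarily small polynomial disturbance. Table 1 summarizes Theorem 1. The physical model removes almost all of the need for motion, but no efficient algorithm can use it to improve the exponent.

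**Table 1.** Trajectory length needed to learn the inertia matrices of Theorem 1 to accuracy $\varepsilon$.

| Prior knowledge | Computation | Length |
|---|---|---|
| Smoothness | Polynomial | $O(\varepsilon^{-(n-1)/s})$ suffices |
| Rigid-body model | Unlimited | $\varepsilon^{-\delta}$ suffices |
| Rigid-body model | Polynomial | $\varepsilon^{-(n-1)/s+\delta}$ does not suffice |

The main technical step is a mechanism whose inertia matrix displays the output of a deep network of rotations and none of its intermediate layers. It uses counter-rotating masses, a classical balancing device [15]. The network is assembled from known ideas: Barrington's commutator construction [16], which was realized with rotations in [17], Grover's fixed-point recursion [18], and Valiant's amplification argument [19]. Suppressing the output wherever an input bit is ambiguous follows [11, 12].

## 2 Problem Formulation

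### 2.1 Notation and Preliminaries

The torus $\mathbb T^n\triangleq(\mathbb R/2\pi\mathbb Z)^n$ carries its uniform probability measure, and $|t|_{\mathbb T}$ is the distance from $t$ to $2\pi\mathbb Z$. Standard basis vectors are denoted by $\mathbf e_j$. Matrix norms are spectral norms.

For $a\in\mathbb R^3$, the skew-symmetric matrix $a^\times$ is defined by $a^\times x=a\times x$. For a unit vector $a$, the half-turn about $a$ is $H_a\triangleq\exp(\pi a^\times)$. The commutator of two rotations is $[X,X']\triangleq XX'X^{-1}X'^{-1}$.

The accuracy $\varepsilon$ is the reciprocal of an integer. In Sections 2–4, the integers $n,s\ge2$ are fixed, and implicit constants may depend on them.

**Assumption 1.** For each $\lambda\in\mathbb N$ there are a Boolean formula $f(\kappa,x)$ of depth $O(\log\lambda)$, with input $x\in\{0,1\}^\lambda$, and a distribution of binary keys $\kappa$ with the following property. Every family of oracle circuits of size polynomial in $\lambda$ has advantage $\lambda^{-\omega(1)}$ in distinguishing $f(\kappa,\cdot)$ from a uniformly random function $\{0,1\}^\lambda\to\{0,1\}$.

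**Remark 1.** Assumption 1 states that pseudorandom functions exist in $\mathrm{NC}^1$. By [20], it holds if either factoring Blum integers or the decisional Diffie–Hellman problem is hard for polynomial-size circuits.

### 2.2 Rotation Network Model

A *rotation network* of depth $L$ is a map
$$
Y(q)=\exp(\theta_1a_1^\times)\cdots\exp(\theta_La_L^\times),\qquad \theta_k=\nu_kq_{i_k}+o_k, \tag{1}
$$
where $a_k\in\mathbb R^3$ is a unit vector, $i_k\in\{1,\dots,n\}$, $\nu_k\in\mathbb Z$, and $o_k\in\mathbb R$ is an offset. It is a deep network of width three with skew-symmetric weights. Products and inverses of rotation networks are rotation networks. If $|\nu_k|\le K$ for all $k$, the product rule gives
$$
\|\partial^\alpha Y(q)\|\le(LK)^{|\alpha|} \tag{2}
$$
for every multi-index $\alpha$.

### 2.3 Model Dynamics and Learning Objective

Consider the frictionless Euler–Lagrange system
$$
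M(q)\ddot q+C(q,\dot q)\dot q+G(q)=\tau+d, \tag{3}
$$
where $C$ is formed from the Christoffel symbols of $M$, $\tau$ is the control torque, and $d$ is a disturbance. The disturbance may depend on the past and present torque, but not on the future.

**Property 1.** The matrix $\dot M-2C$ is skew-symmetric. Hence, when $G=0$,
$$
\frac{d}{dt}(M\dot q)=\tau+d+C^\top\dot q,\qquad \frac{d}{dt}\Big(\tfrac12\dot q^\top M\dot q\Big)=\dot q^\top(\tau+d). \tag{4}
$$

Let $\Sigma$ be the class of systems (3) on $\mathbb T^n$ with $G=0$ and $\|\partial^\alpha(M-I_n)\|\le\frac12$ everywhere, for all $|\alpha|\le s$.

A *mechanism* is a serial chain of $N$ stages on a fixed base, called link 0. Stage $k$ contains two rigid bodies carried by link $k-1$:

- Link $k$ turns about an axis $a_k$ through the angle $\theta_k=\nu_kq_{i_k}+o_k$, where $\nu_k\in\mathbb Z$.
- A rotor turns about the same axis through the angle $\psi_k=\gamma_kq_{i_k}$, where $\gamma_k\in\mathbb R$.

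The gear ratios $\nu_k,\gamma_k$ are imposed by ideal massless transmissions, and $\nu_k=0$ represents a fixed mounting. The orientation $R_k$ of link $k$ is the product of the first $k$ factors in (1). All axes pass through one point, about which every body has inertia tensor $\iota I_3$, with $\iota>0$. Except in Section 5, every center of mass lies at this point, so $G=0$.

A *learner* is a randomized algorithm that operates the plant from rest at $q=0$. It chooses a sampling period $h$ with $1/h\in\mathbb N$. At each sampling instant it reads as many bits of $(q,\dot q)$ as it requests, and selects a torque to hold until the next instant. At some time $T$ it returns estimates $\hat M(q)$ and $\hat C(q,v)$, given as circuits acting on finitely many bits of their arguments.

A learner is *efficient* if its running time, $T$, $1/h$, and $\sup\|\tau\|$ are bounded by a polynomial in $1/\varepsilon$. The degree of this polynomial is arbitrary. The learner may be given a complete description of the family that contains the plant. Digital implementations of the laws in [7, 8] are included whenever they obey these resource bounds.

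The cost of an experiment is its length $\ell\triangleq\int_0^T\|\dot q\|\,dt$. Under a speed limit, a lower bound on $\ell$ is also a lower bound on time. The learning objective is
$$
\mathcal E_M\le\varepsilon,\qquad \mathcal E_C\le\varepsilon^{1-1/s}, \tag{5}
$$
where
$$
\mathcal E_M^2\triangleq\int_{\mathbb T^n}\|M-\hat M\|^2dq,\qquad
\mathcal E_C^2\triangleq\int_{\mathbb T^n}\sup_{\|v\|\le1}\big\|\big(C(q,v)-\hat C(q,v)\big)v\big\|^2dq .
$$
The two tolerances differ because $C$ contains one derivative of $M$.

### 2.4 Measurement Control Development

The following controller is used for both upper bounds in Table 1.

**Lemma 1.** Let $p_1,\dots,p_m\in[0,2\pi]^n$ be given, with $m$ polynomially bounded in $1/\varepsilon$, and let $\ell_0$ be the length of the polygonal path through $0,p_1,\dots,p_m$. There is an efficient experiment which, for every plant in $\Sigma$ and every disturbance with $\|d\|\le\varepsilon^2$, determines each $M(p_i)$ within $O(\varepsilon^2)$ and satisfies $\ell\le\ell_0+2nm\varepsilon^2+1$.

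*Proof.* Let $q_d$ follow the path by rest-to-rest motions with $\|\dot q_d\|,\|\ddot q_d\|\le1$. At each $p_i$ and for each $j$, insert a pulse in which $\ddot q_d$ equals $\mathbf e_j,-\mathbf e_j,\mathbf e_j$ for durations $\varepsilon,2\varepsilon,\varepsilon$. Each pulse returns to rest at $p_i$ and has length $2\varepsilon^2$. The total duration is $T=O(m)$.

Define $e\triangleq q-q_d$ and $r\triangleq\dot e+e$. Apply the sampled feedback $-k_1r$, with $h\le k_1^{-2}$ and measurement precision $1/k_1$. Consider
$$
\mathcal V_L\triangleq\tfrac12r^\top Mr+\tfrac12e^\top e .
$$
While $\mathcal V_L\le1$, the rate $\|\dot r\|$ is $O(k_1)$. Hence $\tau=-k_1r+O(1)$ and $M\dot r+Cr=-k_1r+O(1)$. For large $k_1$, Property 1 yields
$$
\dot{\mathcal V}_L\le-k_1\|r\|^2-\|e\|^2+O(\|r\|)\le-\mathcal V_L+O(1/k_1).
$$
Since $\mathcal V_L(0)=0$, a polynomially large $k_1$ ensures $\|e\|+\|\dot e\|\le\min\{\varepsilon^3,1/T\}$ throughout. This proves the length bound. Integrating the first identity in (4) over the first part of a pulse gives $\int\tau\,dt=\varepsilon M(p_i)\mathbf e_j+O(\varepsilon^3)$. ∎

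## 3 Mechanisms with Pseudorandom Inertia

### 3.1 Realization of a Network as an Inertia Matrix

**Lemma 2.** Let $Y$ be a rotation network of depth $L$ with $|\nu_k|\le K$, where $K\in\mathbb N$. Let $z$ be a unit vector, $N\triangleq3L+n+3$, and $0<\sigma\le1/(6N^3)$. There is a mechanism with $N$ stages and inertia matrix
$$
M(q)=I_n+\sigma\phi(q)\big(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top\big),\qquad \phi\triangleq z^\top Yz. \tag{6}
$$
Its gear ratios have magnitude at most $\sqrt{6N^3}K$. The offsets of $Y$ enter only through the joint offsets of the mechanism.

*Proof.* Let $\omega_k\triangleq R_{k-1}a_k$. Link $k$ has angular velocity $\Omega_k=\Omega_{k-1}+\dot\theta_k\omega_k$, with $\Omega_0=0$. Rotor $k$ has angular velocity $\Omega_{k-1}+\dot\psi_k\omega_k$. Note that
$$
\|\Omega_k\|^2=\sum_{j\le k}\big(\dot\theta_j^2+2\dot\theta_j\,\omega_j^\top\Omega_{j-1}\big).
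$$
Summing the kinetic energies of all bodies therefore gives
$$
\frac1\iota\,\dot q^\top M\dot q=\sum_{k=1}^N\Big(\mu_k\dot\theta_k^2+\dot\psi_k^2+2(\mu_k\dot\theta_k+\dot\psi_k)\,\omega_k^\top\Omega_{k-1}\Big), \tag{7}
$$
where $\mu_k\triangleq2(N-k)+1$.

Call a stage *balanced* if $\gamma_k=-\mu_k\nu_k$. Such a stage contributes only $\mu_k(\mu_k+1)\nu_k^2\dot q_{i_k}^2$ to (7). Call a stage a *wheel* if $\theta_k\equiv0$. Assemble the following stages, starting at the base:

1. $n$ wheels, the $i$th driven by $q_i$;
2. balanced stages with product $Y$;
3. a wheel with axis $z$ and $\psi=-\gamma q_2$;
4. balanced stages with product $Y^{-1}$;
5. a balanced stage with factor $Z\triangleq\exp(Kq_1z^\times)$;
6. balanced stages with product $Y$;
7. a wheel with axis $z$ and $\psi=\gamma q_2$.

The first $n$ wheels have $\Omega_{k-1}=0$, so they produce no cross terms. Let $\Omega_Y$ be the angular velocity of $Y$. At the wheel in item 3, $\omega_k^\top\Omega_{k-1}=(Yz)^\top\Omega_Y$. At the wheel in item 7,
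$$
\omega_k^\top\Omega_{k-1}=(ZYz)^\top(K\dot q_1z+Z\Omega_Y)=K\phi\,\dot q_1+(Yz)^\top\Omega_Y .
$$
These two wheels spin in opposite directions, so the terms containing $\Omega_Y$ cancel. The only cross term left in (7) is $2\gamma K\phi\,\dot q_1\dot q_2$.

Select $\iota\triangleq1/(6N^3K^2)$ and $\gamma\triangleq\sigma/(\iota K)\le K$. Excluding item 1, the coefficient of each $\dot q_i^2$ in (7) is a constant no larger than $4N^3K^2+2\gamma^2\le1/\iota$. Select the ratios in item 1 to raise each coefficient to $1/\iota$. This gives (6), and every squared gear ratio is at most $1/\iota$. ∎

### 3.2 Window and Logic Layers

The next lemma converts a continuous angle into a bit with exponentially small error.

**Lemma 3.** For every unit vector $a$, every $\beta\in(0,1]$, and every $\lambda\in\mathbb N$, there is a rotation network $V_{a,\beta}(t)$ in one variable, with $|\nu_k|\le1$ and depth $O(\lambda^2\beta^{-2})$, such that
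$$
\|V_{a,\beta}(t)-H_a\|\le2^{-\lambda}\ \text{ if }|t|_{\mathbb T}\le\beta/10,\qquad
\|V_{a,\beta}(t)-I_3\|\le2^{-\lambda}\ \text{ if }|t|_{\mathbb T}\ge\beta .
$$

*Proof.* For a rotation $U$, define $\chi(U)\triangleq(1-a^\top Ua)/2$. With $S\triangleq\exp(\frac\pi3a^\times)$, Grover's identity [18] is
$$
\chi(USU^{-1}SU)=\chi(U)^3. \tag{8}
$$
To check it, represent rotations by $2\times2$ unitary matrices modulo phase, with $a$ corresponding to the first basis vector. Then $S=\operatorname{diag}(\zeta,1)$, where $(\zeta-1)^2=-\zeta$, and $\chi(U)=|w_2|^2$, where $w$ is the first column of $U$. Since $USU^{-1}=I_2+(\zeta-1)ww^*$, the second entry of $USU^{-1}Sw$ is
$$
w_2\big(\zeta+(\zeta-1)^2|w_1|^2\big)=\zeta w_2|w_2|^2 .
$$
This proves (8).

For a unit vector $b\perp a$, one has $\chi(H_bU)=1-\chi(U)$. Thus each of the maps $\chi\mapsto\chi^3$ and $\chi\mapsto1-(1-\chi)^3$ can be implemented by changing the depth from $L$ to $3L+O(1)$.

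Start with $U=\exp(tb^\times)$, for which $\chi=\sin^2(t/2)$ lies between $|t|_{\mathbb T}^2/\pi^2$ and $|t|_{\mathbb T}^2/4$. Apply the second map $j$ times, where $\pi^2/\beta^2\le3^j<3\pi^2/\beta^2$. Afterwards,
$$
\sqrt{27}\,\chi\le\sqrt{27}\,\frac{3\pi^2}{400}<\frac23\quad\text{if }|t|_{\mathbb T}\le\frac{\beta}{10},
$$
$$
\sqrt3\,(1-\chi)\le\sqrt3\exp(-1)<\frac23\quad\text{if }|t|_{\mathbb T}\ge\beta .
$$

Next apply $k$ rounds of $\chi\mapsto\chi'\triangleq(1-(1-\chi)^3)^3$. Since $\chi'\le27\chi^3$ and $1-\chi'\le3(1-\chi)^3$, the bound $2/3$ improves to $(2/3)^{3^k}$ in both cases. Moreover, $\|Ua-a\|^2=4\chi$ and $\|Ua+a\|^2=4(1-\chi)$. Hence some $k$ with $3^k=O(\lambda)$ places $Ua$ within $2^{-\lambda-1}$ of $a$ in the first case, and of $-a$ in the second. The depth is $O(3^j9^k)=O(\lambda^2\beta^{-2})$.

Finally, let $Q\triangleq\exp(\frac\pi2a^\times)$ and define
$$
V_{a,\beta}\triangleq UQU^{-1}Q=\exp\big(\tfrac\pi2(Ua)^\times\big)Q .
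$$
This is within $2^{-\lambda}$ of $Q^2=H_a$ in the first case, and of $Q^{-1}Q=I_3$ in the second. ∎

The following form of Barrington's construction [16] evaluates a formula.

**Lemma 4.** Let $f$ be a formula of depth $D$ over binary AND and NOT, and let $a$ be a unit vector. Then $H_a^{f}$ is a product of at most $4^D$ factors $H_b^{x}$. Each exponent $x$ is a variable of $f$ or the constant 1, and the axes do not depend on the values of the variables.

*Proof.* Choose unit vectors $b,b'\perp a$ at angle $\pi/4$. Then $H_bH_{b'}$ is a quarter-turn about the line of $a$. For $x,x'\in\{0,1\}$, it follows that
$$
[H_b^{x},H_{b'}^{x'}]=H_a^{xx'},\qquad H_a^xH_a=H_a^{1-x}. \tag{9}
$$
Induction on $D$ proves the claim. ∎

### 3.3 Pseudorandom Inertia Formulation

Let $K$ be a primorial, that is, a product of the first several primes, such that
$$
n\sum_{p\mid K}p\le\lambda,\qquad K\le2^{\lambda/20}, \tag{10}
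$$
where the sum is over primes. Divide $\mathbb T^n$ into $K^n$ cubic cells centered at $2\pi j/K$, for $j\in(\mathbb Z/K\mathbb Z)^n$. Near cell $j$, use the local coordinate $y\triangleq Kq-2\pi j$.

Encode $j$ by the bits $x_{i,p,\rho}$ that indicate whether $j_i\equiv\rho\pmod p$, for $1\le i\le n$, primes $p\mid K$, and $0\le\rho<p$. Pad this string with zeros to length $\lambda$. The encoding is injective by the Chinese remainder theorem. Let $f_\kappa(j)$ denote the value of the formula in Assumption 1 on this string.

Fix orthogonal unit vectors $z$ and $u_n$. For $i=n,\dots,1$, choose unit vectors $b_i,u_{i-1}\perp u_i$ at angle $\pi/4$. Apply Lemma 4 to $f$ with axis $u_0$. Implement each factor containing a key bit by a fixed layer with offset $0$ or $\pi$. Replace each factor $H_b^{x_{i,p,\rho}}$ by
$$
V_{b,1/p}\big((K/p)q_i-2\pi\rho/p\big).
$$
Call the resulting network $Y_0$, and define
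$$
B_i\triangleq V_{b_i,1/10}(Kq_i),\qquad Y_i\triangleq[B_i,Y_{i-1}],\qquad Y\triangleq Y_n,\qquad\phi\triangleq z^\top Yz .
$$

The network $Y$ has $|\nu_k|\le K$. By Lemmas 3 and 4, there is an integer $c_0\ge1$, independent of $K$, such that its depth $L$ satisfies
$$
N=3L+n+3\le\lambda^{c_0} \tag{11}
$$
for large $\lambda$.

For $x\in\{0,1\}$, let $\phi_x$ be the function obtained when $Y_0$ is replaced by the constant $H_{u_0}^x$. Neither function depends on the key. In fact $\phi_0\equiv1$, and $\phi_1$ is the same function of $y$ in every cell. The next lemma shows that an entire cell reveals only one bit, up to an exponentially small error.

**Lemma 5.** For large $\lambda$, every key $\kappa$, and every cell $j$,
$$
|\partial^\alpha(\phi-\phi_{f_\kappa(j)})|\le2^{-\lambda/3}\qquad\text{if }\|y\|_\infty\le3.5\text{ and }|\alpha|\le1, \tag{12}
$$
where derivatives are taken in $q$. Moreover, $|\phi_1+1|\le2^{-\lambda/3}$ if $\|y\|_\infty\le1/100$, and $|\phi_1-1|\le2^{-\lambda/3}$ if $1/10\le\|y\|_\infty\le4$.

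*Proof.* Errors in the factors of a product of rotations at most add.

Suppose first that $\|y\|_\infty\le1/10$. The window for $x_{i,p,\rho}$ has argument $t=(y_i+2\pi(j_i-\rho))/p$. If $j_i\equiv\rho\pmod p$, then $|t|_{\mathbb T}\le1/(10p)$. Otherwise $|t|_{\mathbb T}\ge1/p$. Each window in $Y_0$ is therefore within $2^{-\lambda}$ of the factor it replaced, and $|\phi-\phi_{f_\kappa(j)}|\le L2^{-\lambda}$.

Suppose next that $1/10\le\|y\|_\infty\le4$. Then some $B_i$ is within $2^{-\lambda}$ of $I_3$. Replacing it by $I_3$ makes $Y_i=\dots=Y_n=I_3$, whatever the value of $Y_0$. Hence $\phi$, $\phi_0$, and $\phi_1$ are all within $L2^{-\lambda}$ of 1.

The two cases give $|\phi-\phi_{f_\kappa(j)}|\le2L2^{-\lambda}$ for $\|y\|_\infty\le4$. By (2), the second derivatives of this difference are at most $2(LK)^2$. For $\|y\|_\infty\le3.5$, a difference quotient with step $2^{-\lambda/2}$ bounds each first derivative by $(4L+L^2K^2)2^{-\lambda/2}$. Together with (10) and (11), this proves (12).

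If $\|y\|_\infty\le1/100$, every $B_i$ is within $2^{-\lambda}$ of $H_{b_i}$. By (9), $\phi_1$ is then within $L2^{-\lambda}$ of $z^\top H_{u_n}z=-1$. ∎

## 4 Complexity Analysis

Fix $0<\delta\le1/(2s)$, and define
$$
c_1\triangleq2(n+1)c_0+4,\qquad \lambda\triangleq\big\lfloor\varepsilon^{-\delta/(2nc_1)}\big\rfloor,\qquad\sigma\triangleq\varepsilon\lambda^{c_1}.
$$
A quantity is then polynomially bounded in $\lambda$ if and only if it is polynomially bounded in $1/\varepsilon$. Let $K$ be the largest primorial with
$$
\sigma(\lambda^{c_0}K)^s\le\tfrac12. \tag{13}
$$

By Chebyshev's estimates, the primes dividing $K$ and the next prime are $O(\log(1/\varepsilon))$. For small $\varepsilon$, it follows that (10) holds and that $K\ge\sigma^{-1/s}\lambda^{-c_0-1}$. Using $s\ge2$ gives
$$
K\ge\varepsilon^{-1/s}\lambda^{-c_1}\ge\lambda,\qquad
\varepsilon^{-(n-1)/s+\delta}\le\frac{K^{n-1}}{\lambda},\qquad
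\sigma K\ge\varepsilon^{1-1/s}\lambda^{nc_0+1}. \tag{14}
$$
Also, $LK\le\varepsilon^{-1/s}$, $6N^3\sigma\le1$, and $6N^3K^2\le\varepsilon^{-2}$.

Let $\mathcal F_\varepsilon$ be the family obtained by applying Lemma 2 to the network of Section 3.3, as $\kappa$ ranges over all bit strings of the key length. By (2) and (13), $\mathcal F_\varepsilon\subset\Sigma$. Its members have at most $\varepsilon^{-\delta}$ stages and gear ratios at most $1/\varepsilon$. They differ only in joint offsets that equal $0$ or $\pi$ modulo $2\pi$, so there are at most $2^N$ of them.

**Theorem 1.** Let $n,s\ge2$ and $0<\delta\le1/(2s)$, and suppose Assumption 1 holds.

(i) There is an efficient learner, with no knowledge of $\mathcal F_\varepsilon$, which for small $\varepsilon$ attains both bounds in (5) with $\ell=O(\varepsilon^{-(n-1)/s})$. This holds for every plant in $\Sigma$ and every disturbance with $\|d\|\le\varepsilon^2$.

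(ii) There is a learner with unlimited computation which, for small $\varepsilon$, has $\ell\le\varepsilon^{-\delta}$ and attains both bounds in (5) with probability at least $1-\varepsilon$. This holds for every plant in $\mathcal F_\varepsilon$ and every disturbance with $\|d\|\le\varepsilon^2$.

(iii) Fix any efficient learner and any $c>0$. For all sufficiently small $\varepsilon$, there are a plant in $\mathcal F_\varepsilon$ and a disturbance with $\|d\|\le\varepsilon^c$ such that
$$
\Pr\Big[\ell\le\varepsilon^{-(n-1)/s+\delta}\text{ and at least one bound in (5) holds}\Big]\le\varepsilon .
$$

*Proof of (i).* Apply Lemma 1 to a grid of mesh $\eta$, visited row by row, so that $\ell_0=O(\eta^{1-n})$. Piecewise tensor-product interpolation of degree $s-1$ recovers $M$ with uniform error $O(\eta^s+\varepsilon^2)$. It recovers the first derivatives, and hence $C(q,v)v$ for $\|v\|\le1$, with error $O(\eta^{s-1}+\varepsilon^2/\eta)$. Taking $\eta$ to be a sufficiently small constant multiple of $\varepsilon^{1/s}$ proves the claim.

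*Proof of (ii).* Apply Lemma 1 to $m=\lambda^{3c_1}$ independent uniform poses. The length is $O(m)\le\varepsilon^{-\delta}$. Select a member of $\mathcal F_\varepsilon$ that minimizes the largest residual. Its inertia matrix agrees with the true one within $O(\varepsilon^2)$ at every sampled pose.

Fix a small constant $c_2>0$. The entries $M_{12}$ of two members differ by at most $2\sigma$ everywhere. If their $L^2$ distance exceeds $2c_2\varepsilon$, they therefore differ by more than $c_2\varepsilon$ on a set of measure at least $3c_2^2\varepsilon^2/(4\sigma^2)$. The probability of selecting a member this far from the plant is at most
$$
2^N\exp\big(-\tfrac34c_2^2\lambda^{c_1}\big)\le\varepsilon .
$$
Otherwise $\mathcal E_M\le2c_2\varepsilon$. The error in $M_{12}$ is a trigonometric polynomial of degree at most $LK\le\varepsilon^{-1/s}$, so Parseval's identity gives $\mathcal E_C=O(c_2\varepsilon^{1-1/s})$. For small $c_2$, both bounds in (5) hold, with room to approximate the selected model by circuits.

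*Proof of (iii).* The argument converts a successful learner into a circuit that contradicts Assumption 1. Let $P$ be a polynomial bound on the resources of the learner, and let $\bar v\triangleq2P(P+1)$.

*Step 1: simulation of the closed loop.* Let $M_x,C_x$ denote the model (6) with $\phi_x$ in place of $\phi$. Both models are known and can be evaluated in polynomial time. Given an oracle $g$ that assigns a bit to each cell, run the learner against the following simulator. The simulator has a time step $\Delta$ that divides $h$.

At the start of a step, with state $(q,v)$ and torque $\tau$, it finds a cell $j$ with $\|y\|_\infty\le3.5$ and queries $x=g(j)$. It then computes
$$
M_x(q)^{-1}\big(\tau-C_x(q,v)v\big)
$$
within $O(\Delta)$, with entries in $\Delta\mathbb Z$, and holds $\ddot q$ at this value for the step. The resulting path is $C^1$ and piecewise quadratic. Its sampled states are rational numbers that are computed exactly.

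Suppose $g=f_\kappa$, and let $M,C$ belong to the true mechanism with key $\kappa$. Along the simulated path, define
$$
d\triangleq M(q)\ddot q+C(q,\dot q)\dot q-\tau. \tag{15}
$$
This disturbance is causal, and under it the simulated path is the exact motion of the true mechanism.

Consider a step that starts with $\|v\|\le\bar v$. The acceleration on this step is $P^{O(1)}$. The matrix $M$ and its first derivatives have bounded Lipschitz constants, because $s\ge2$. Hence (12) gives
$$
\|d\|\le P^{O(1)}\big(\Delta+2^{-\lambda/3}\big).
$$
An inverse polynomial $\Delta$ makes this at most $\varepsilon^c$ for small $\varepsilon$. As long as this bound holds, the energy identity in (4) and $M\succeq\frac12I_n$ give $\|\dot q(t)\|\le2(P+1)t\le\bar v$. By induction over the steps, both bounds hold throughout. The experiment under the disturbance (15) is thus reproduced exactly, in polynomial time, from queries to $f_\kappa$.

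*Step 2: number of queried cells.* Divide a path of length $\ell$ into at most $1+K\ell$ pieces of length at most $1/K$. Each piece leads to queries of at most $2^n$ cells. If $\ell\le\varepsilon^{-(n-1)/s+\delta}$, then (14) bounds the number of distinct queries by
$$
2^n(1+K^n/\lambda)\le K^n/4 .
$$

*Step 3: accurate estimates predict the bits.* Suppose $\mathcal E_M\le\varepsilon$. Draw a uniform cell $j$ and a uniform $y$ with $\|y\|_\infty\le1/100$. Predict $f_\kappa(j)=1$ exactly when $\hat M_{12}(q)<0$. By Lemma 5, a wrong prediction implies $|\hat M_{12}-M_{12}|\ge\sigma/2$. The test points are uniform on a set of measure $(100\pi)^{-n}$. By Markov's inequality, the probability of a wrong prediction is $O(\varepsilon^2/\sigma^2)=O(\lambda^{-2})$.

Suppose instead that $\mathcal E_C\le\varepsilon^{1-1/s}$. From (6),
$$
\mathbf e_1^\top C(q,\mathbf e_2)\mathbf e_2=\sigma\,\frac{\partial\phi}{\partial q_2}. \tag{16}
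$$
By Lemma 5, $\phi_1$ increases by almost 2 between $y=0$ and $y=\mathbf e_2/10$. At some point of this segment, $\partial\phi_1/\partial y_2>4$. The second derivatives of $\phi_1$ in $y$ are at most $L^2$, so $\partial\phi_1/\partial y_2\ge3$ on the cube of half-side $1/(nL^2)$ around that point. This cube does not depend on the cell or the key.

On the cube, (16) is at least $2\sigma K$ if $f_\kappa(j)=1$, and at most $\sigma K/2$ if $f_\kappa(j)=0$. Draw a uniform cell and a uniform point of the cube. Predict $f_\kappa(j)=1$ exactly when the estimate of (16) exceeds $\sigma K$. A wrong prediction implies an error of at least $\sigma K/2$. By (11), (14), and Markov's inequality, its probability is
$$
O\big(L^{2n}\varepsilon^{2-2/s}/(\sigma K)^2\big)=O(\lambda^{-2}).
$$

*Step 4: the distinguisher.* For either prediction rule, run the simulator with oracle $g$. Reject if a resource bound or the speed bound is exceeded, or if more than $K^n/4$ cells are queried. Otherwise make $\lambda$ independent predictions as in Step 3, compare them with $g$, and accept if at most $\lambda/6$ are wrong. The finitely many input bits read by the estimates can be sampled with exponentially small statistical error. The distinguisher therefore has polynomial size.

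Let $g=f_\kappa$. If the learner meets the length bound and the relevant bound in (5), then Steps 1–3 and Hoeffding's inequality give acceptance with probability $1-\exp(-\Omega(\lambda))$.

Now let $g$ be uniformly random. Before each test, at most $K^n/4+\lambda\le K^n/2$ of its values have been revealed. Conditionally on the past, the test falls in a new cell with probability at least $1/2$, and the prediction is then wrong with probability $1/2$. Each prediction is thus wrong with conditional probability at least $1/4$. By the Azuma–Hoeffding inequality, the acceptance probability is $\exp(-\Omega(\lambda))$.

Apply Assumption 1 to both distinguishers. The probability in (iii), averaged over the key, is then $\lambda^{-\omega(1)}$, which is below $\varepsilon$ for small $\varepsilon$. For some key it is no larger than this average. ∎

**Remark 2.** Some complexity assumption is unavoidable. Selecting the key in part (ii) is an NP optimization problem. If $\mathrm P=\mathrm{NP}$, that learner would be efficient and part (iii) would be false.

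**Remark 3.** Theorem 1 is asymptotic and worst-case. Its mechanisms are designed to be difficult, each coordinate drives many joints, and only $q$ and $\dot q$ are measured. Part (iii) makes no claim for $d\equiv0$. The theorem does not limit tracking, which the proof of Lemma 1 achieves without a model. It also does not exclude gains on particular robots, such as those reported in [7].

## 5 Arms with One Motor per Joint

The coupled transmission in Theorem 1 prevents the learner from probing the joints separately. If the data come from a prescribed trajectory, neither the coupling nor the disturbance is needed. In this section the number of joints grows with $\lambda$.

**Theorem 2.** Suppose Assumption 1 holds. For each $\lambda$ there are a family of mechanisms under gravity, a distribution on this family, and a common $C^2$ desired trajectory $q_d$ with the following properties. Each mechanism has $n=\lambda^{O(1)}$ stages with $\theta_k=q_k+o_k$, and the members differ only in the offsets $o_k\in\{0,\pi\}$. The joint speeds and accelerations of $q_d$ are bounded by an absolute constant. With $d=0$, the torque that produces $q=q_d$ satisfies $\tau_n(m+\frac23)\in\{-1,1\}$ for $m=0,1,2,\dots$. Moreover:

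(i) A predictor with unlimited computation, given $\tau$ on $[0,m]$, predicts $\tau_n(m+\frac23)$ correctly for all but at most $n$ values of $m$.

(ii) Let $m$ be polynomially bounded in $\lambda$. A polynomial-size predictor that knows the family and $q_d$, and reads polynomially many bits of $\tau$ at times of its choice in $[0,m]$, predicts $\tau_n(m+\frac23)$ correctly with probability at most $\frac12+\lambda^{-\omega(1)}$.

*Proof.* Make every stage balanced. By (7), $M$ is a known constant diagonal matrix, and $C=0$.

Apply Lemma 4 to $f$ with axis $\mathbf e_3$, and assign one joint to each factor. A joint for a key bit $\kappa_i$ has offset $\pi\kappa_i$ and desired angle zero. A joint for the constant 1 is held at $\pi$. The other joints are called input joints. Let $Y$ be the product of these rotations.

Append the following joints in order:

1. a middle joint with axis $\mathbf e_1$ and angle $\vartheta$;
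2. a reversed copy of the first group, with the same offsets and opposite desired angles;
3. a last joint with axis $\mathbf e_3$ and desired angle zero.

Along $q_d$, this gives
$$
R_{n-1}=Y\exp(\vartheta\mathbf e_1^\times)Y^{-1}. \tag{17}
$$

Give links $n$ and $n-1$ equal and opposite first moments of mass along $\mathbf e_1$. This is compatible with isotropic inertia, as a spherical shell with affine density shows. In suitable units, the potential energy is
$$
\mathbf e_3^\top R_{n-1}\big(\exp(q_n\mathbf e_3^\times)-I_3\big)\mathbf e_1 .
$$
At $q_n=0$, it follows that $G_k=0$ for $k<n$ and $G_n=\mathbf e_3^\top R_{n-1}\mathbf e_2$.

Let $x(m)$ be the binary expansion of $m$ modulo $2^\lambda$. Divide $[m,m+1]$ into thirds, and use smooth rest-to-rest motions. In the first third, keep $\vartheta=0$ and move each input joint to $\pi$ times its bit of $x(m)$. In the second third, raise $\vartheta$ to $\pi/2$. In the last third, return it to zero.

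During the first third, (17) equals $I_3$ for every key, so $G=0$. During the other two, $Y=H_{\mathbf e_3}^{f(\kappa,x(m))}$, so (17) is a rotation through $\vartheta$ about $(-1)^{f(\kappa,x(m))}\mathbf e_1$. Therefore, throughout $[m,m+1]$,
$$
\tau=M\ddot q_d+(-1)^{f(\kappa,x(m))}\sin\vartheta\;\mathbf e_n. \tag{18}
$$

For (i), predict by majority vote among the arms that are consistent with the past. There are at most $2^n$ arms, and each mistake eliminates at least half of those that remain.

For (ii), equation (18) allows the torque on $[0,m]$ to be computed from the values of $f(\kappa,\cdot)$ at $x(0),\dots,x(m-1)$. The value to be predicted is $(-1)^{f(\kappa,x(m))}$. For a uniformly random function in place of $f(\kappa,\cdot)$, the prediction is correct with probability $1/2$. Assumption 1 gives the stated bound. ∎

Theorem 2 does not cover learners that deliberately leave the desired trajectory.

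## 6 Conclusions

Rigid mechanisms were constructed whose inertia matrices are smooth, well conditioned, and determined by few unknown bits, yet reveal essentially one pseudorandom bit per cell of the workspace. Assume that pseudorandom functions of logarithmic depth exist and that learners must tolerate polynomially small disturbances. Then every efficient learner needs, in the worst case, as much motion as grid interpolation, up to an arbitrarily small loss in the exponent. This holds even when the learner knows the skew-symmetry relation and the complete rigid-body model apart from those bits. A guarantee that an efficient physics-informed law improves this exponent must therefore use a further restriction on the plant, such as known kinematics.

## References

[1] M. Piccinini et al., "Embedding physics priors in robot learning: A survey," arXiv:2609.22319, 2026.

[2] M. Lutter, C. Ritter, and J. Peters, "Deep Lagrangian networks: Using physics as model prior for deep learning," *ICLR*, 2019.

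[3] G. Giacomuzzo, R. Carli, D. Romeres, and A. Dalla Libera, "A black-box physics-informed estimator based on Gaussian process regression for robot inverse dynamics identification," arXiv:2310.06585, 2023.

[4] M. Lutter, J. Silberbauer, J. Watson, and J. Peters, "A differentiable Newton Euler algorithm for multi-body model learning," arXiv:2010.09802, 2020.

[5] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, 1987.

[6] N. Doumèche, F. Bach, G. Biau, and C. Boyer, "Physics-informed machine learning as a kernel method," *COLT*, 2024.

[7] R. G. Hart, W. A. Makumi, R. Kamalapurkar, and W. E. Dixon, "Lyapunov-based physics-informed deep neural networks with skew symmetry considerations," arXiv:2510.21051, 2025.

[8] R. G. Hart, O. S. Patil, Z. I. Bell, and W. E. Dixon, "System identification and control using Lyapunov-based deep neural networks without persistent excitation: A concurrent learning approach," arXiv:2505.10678, 2025.

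[9] M. Kearns and L. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," *J. ACM*, 1994.

[10] M. Kharitonov, "Cryptographic hardness of distribution-specific learning," *STOC*, 1993.

[11] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," *COLT*, 2021.

[12] S. Chen, A. Gollakota, A. Klivans, and R. Meka, "Hardness of noise-free learning for two-hidden-layer neural networks," *NeurIPS*, 2022.

[13] S. Decatur, O. Goldreich, and D. Ron, "Computational sample complexity," *SIAM J. Comput.*, 1999.

[14] M. Kapovich and J. Millson, "Universality theorems for configuration spaces of planar linkages," *Topology*, 2002.

[15] V. van der Wijk, J. L. Herder, and B. Demeulenaere, "Comparison of various dynamic balancing principles regarding additional mass and additional inertia," *J. Mech. Robot.*, 2009.

[16] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *J. Comput. Syst. Sci.*, 1989.

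[17] F. Ablayev, C. Moore, and C. Pollett, "Quantum and stochastic branching programs of bounded width," *ICALP*, 2002.

[18] L. K. Grover, "Fixed-point quantum search," *Phys. Rev. Lett.*, 2005.

[19] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, 1984.

[20] M. Naor and O. Reingold, "Number-theoretic constructions of efficient pseudo-random functions," *J. ACM*, 2004.
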